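# How many actuators stabilize a cascade of semilinear reaction-diffusion PDEs with one actuated state?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cascade of $m$ reaction-diffusion equations on an interval of length $L$, with $N$ internal actuators in the first equation only. The equations are also coupled by an unknown triangular nonlinearity, possibly nonlocal and time-varying, with $L^2$ Lipschitz constants $\tau\ell_1,\dots,\tau\ell_m$. For fixed $m$ and $\tau\to\infty$, the least $N$ that stabilizes this whole class is $(L/\pi)\sqrt{\tau\Lambda}+O(1)$, where $\Lambda$ is defined by matrix inequalities of size $m$. Static linear feedback with modal actuators attains this number, and no causal controller with any actuator shapes does better. We compute $\Lambda$ for $m\le3$ and arbitrary diffusion coefficients. For three equations with common diffusion coefficient $d$ and common $\ell$, it is $\ell/d$ times the tribonacci constant. For $m$ such equations, the number of actuators exceeds that of a single equation by the asymptotic factor $\exp(\frac\pi4\sqrt m+O(\log m))$.

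## I. Introduction

In many reaction-diffusion models only one species can be influenced directly, and the others must be reached through the reaction terms. The controllability of such underactuated systems has a large literature; see the survey [3] and the recent work [4]. This paper asks what underactuation costs, counted in actuators, when the nonlinearity is not known.

For scalar semilinear equations, finite-dimensional controllers are constructed in [5]–[8]. In particular, [8] applies $H_\infty$ methods to an unknown, nonlocal and time-varying Lipschitz nonlinearity. A limit on the gain achievable by linear static boundary feedback is proved in [9]. For a known linear parabolic system, the least number of actuators is determined by the multiplicities of the unstable eigenvalues [10].

For cascades with one actuated state and distinct diffusion coefficients, the linear case is treated in [2]. The closest work is that of Kitsos, Katz and Fridman [1], who stabilize three semilinear equations by a high-gain modal feedback. They require the nonlinearities of the two unactuated equations to vanish or be small, and the number of actuators to be large enough. We know of no result that determines this number, or its dependence on the length of the cascade.

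We allow any number of equations and large Lipschitz constants in all of them. The nonlinearities form the triangular $L^2$-Lipschitz class of [1], with time dependence as in [8].

- Theorem 1 gives the least number of actuators up to a bounded error as the Lipschitz constants grow proportionally. Its lower bound covers all causal controllers, and uses nonlocal, time-varying members of the class.
- Theorem 2 evaluates the leading constant for up to three equations. With identical diffusion coefficients and Lipschitz constants, one, two and three equations need actuators in the asymptotic ratio $1:2^{1/4}:\sqrt{1.839\ldots}$.
- Theorem 3 shows that this ratio continues as $\exp(\frac\pi4\sqrt m+O(\log m))$. With actuators in every equation, the total number grows at most linearly in $m$.

Several ideas come from robust control. Diagonal scalings are known to be exact for dynamic time-varying perturbations [11], [12], and for static ones after passing to infinite multiplicity [13]. Our perturbations are memoryless, and neighboring eigenvalues supply the multiplicity. We use semidefinite duality in the manner of [14]. Poisson integrals are a classical source of performance limits [15], and costs exponential in the length of an integrator chain appear in [16]. The poles in Theorem 3 are spaced as in root-exponential rational approximation [17].

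Section II states the problem and Section III proves Theorem 1. Section IV evaluates the constant, Section V gives an example, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean or induced norm and $|\cdot|_F$ the Frobenius norm. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $\mathbf 1$ is a vector of ones. The symbols $\prec,\preceq$ order symmetric matrices, while inequalities between vectors are entrywise.

## II. Problem formulation

For $t\ge0$ and $x\in(0,L)$, consider

$$
\begin{aligned}
&z_t=Dz_{xx}+(Q_0+Q_1)z+f(t,z(t))+B\sum_{j=1}^N b_j(x)u_j(t),\\
&\gamma_{11}z(t,0)+\gamma_{12}z_x(t,0)=\gamma_{21}z(t,L)+\gamma_{22}z_x(t,L)=0,\qquad z(0)=z^0 .
\end{aligned}\tag{1}
$$

Here $z=\operatorname{col}\{z_1,\dots,z_m\}$, $D=\operatorname{diag}\{d_i\}\succ0$, $B=e_1$, $b_j\in L^2(0,L)$ and $(\gamma_{i1},\gamma_{i2})\ne0$.

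**Assumption 1.** The matrix $Q_1$ is upper triangular. The matrix $Q_0$ has nonzero subdiagonal entries $q_{i+1,i}$ and zeros elsewhere.

Fix $\ell=(\ell_1,\dots,\ell_m)>0$, and let $\tau>0$ measure the size of the nonlinearity.

**Assumption 2.** Each $f_i:[0,\infty)\times L^2(0,L;\mathbb R^m)\to L^2(0,L)$ is piecewise continuous in $t$, satisfies $f_i(t,0)=0$, and

$$
\|f_i(t,z)-f_i(t,\bar z)\|\le\tau\ell_i\Big(\sum_{j\ge i}\|z_j-\bar z_j\|^2\Big)^{1/2}.
$$

Denote this class by $\mathcal F_\tau$. For $z^0\in L^2$ and locally integrable $u$, system (1) has a unique global mild solution, by the usual contraction argument.

Let $\mathcal A=-\partial_{xx}$ with the boundary conditions of (1). It has orthonormal eigenfunctions $\varphi_n$ and increasing eigenvalues $\lambda_n$. Adding a constant to $\mathcal A$ and the same multiple of $D$ to $Q_1$, we may assume $\lambda_1\ge0$. The Sturm–Liouville asymptotics give

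$$
\sqrt{\lambda_n}=\pi n/L+O(1).\tag{2}
$$

A *causal strategy* assigns a locally integrable input $u$ to each pair $(z^0,f)$, in such a way that $u$ on $[0,T)$ depends only on $z^0$ and on $f$ restricted to $[0,T)$. Every well-posed causal feedback, including a nonlinear or adaptive one, defines such a strategy.

**Problem 1.** Given $\delta>0$, determine the following two numbers.

- $N_{\rm s}(\tau)$ is the least $N$ for which $b_n=\varphi_n$ and a static feedback $u_n=\tilde K_n\operatorname{col}\{\langle z_i,\varphi_n\rangle\}_{i=1}^m$, $n\le N$, give $\|z(t)\|\le Me^{-\delta t}\|z^0\|$ for all $z^0$ and $f\in\mathcal F_\tau$. Here $M$ may depend on $\tau$.
- $N_{\rm c}(\tau)$ is the least $N$ for which some shapes $b_1,\dots,b_N$ and some causal strategy give $\|z(t)\|\to0$ for all $z^0$ and $f\in\mathcal F_\tau$.

Clearly $N_{\rm c}\le N_{\rm s}$.

## III. Stabilization method and its optimality

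In this section, constants $C,C_0,C_1$ may depend on $m,D,Q_0,Q_1,\ell,\delta,L$ and the boundary conditions. They do not depend on $\tau$, $f$, the shapes or the strategy.

### A. Modal decomposition and scaling

Rescaling the components of $z$ turns $Q_0$ into a matrix $S_c$ with any prescribed subdiagonal $c=(c_1,\dots,c_{m-1})>0$. A mode with eigenvalue $\mu$ then has the matrix $A_c(\mu)=-\mu D+S_c$. Put $\mathcal L=\operatorname{diag}\{\ell_i\}$. For symmetric $X$, and with $A=A_c(\mu)$, define

$$
R_\mu(X)=AX+XA^\top+X^2+\mathcal L^2=(X+A)(X+A)^\top-(AA^\top-\mathcal L^2).\tag{3}
$$

Call $c$ *admissible* if for every $\mu\ge0$ there is $X\succ0$ such that

$$
\xi^\top R_\mu(X)\xi<0\quad\text{whenever }\xi\ne0,\ \xi_1=0.\tag{4}
$$

By Finsler's lemma [18], a matrix $X\succ0$ satisfies (4) if and only if some row $K$ satisfies

$$
(A+BK)X+X(A+BK)^\top+X^2+\mathcal L^2\prec0.\tag{5}
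$$

Taking $\mu=0$ and $\xi=e_{i+1}$ in (3) and (4) shows that an admissible $c$ has

$$
c_i>\ell_{i+1}.\tag{6}
$$

The uncontrolled modes will be handled by the *tail condition*

$$
A_c(\lambda)A_c(\lambda)^\top\succ\mathcal L^2.\tag{7}
$$

The constant that governs Problem 1 is

$$
\Lambda=\Lambda(D,\ell)=\inf\{\lambda\ge0:\ \text{(7) holds for some admissible }c\}.\tag{8}
$$

The next lemma is a case of the bounded real lemma for positive systems [19].

**Lemma 1.** Condition (7) holds if and only if $R_\lambda(X)\prec0$ for some diagonal $X\succ0$. In that case $R_\mu(X)\prec0$ for all $\mu\ge\lambda$, so (7) holds at all such $\mu$.

*Proof.* Sufficiency follows from (3). Assume (7) and write $A=A_c(\lambda)$. Then $\lambda>0$, and $-A^{-1}$ has nonnegative entries.

The matrix $AA^\top-\mathcal L^2\succ0$ is tridiagonal with negative subdiagonal. By Perron–Frobenius it has an eigenvector $\xi>0$. The vector $v=-A^\top\xi$ satisfies $-Av>\mathcal L^2\xi>0$, so $v>0$.

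For $X=\operatorname{diag}\{v_i/\xi_i\}$ we have $(X+A)^\top\xi=0$, hence $R_\lambda(X)\xi<0$. Since $R_\lambda(X)$ is symmetric with nonnegative off-diagonal entries, it is negative definite. Finally, $R_\mu(X)=R_\lambda(X)-2(\mu-\lambda)DX$. ∎

Multiplying $c,X,\mu,\ell$ by $\tau$ multiplies (3) by $\tau^2$. Therefore $\Lambda(D,\tau\ell)=\tau\Lambda(D,\ell)$.

We also have $0<\Lambda<\infty$. Condition (7) says $|A_c(\lambda)^{-1}\mathcal L|<1$, which forces $\lambda>\max_i\ell_i/d_i$. For finiteness, take $c=\mathbf 1$ and $\lambda$ satisfying (7). For each $\mu\in[0,\lambda]$, controllability of $(A,B)$ gives $X\succ0$ with $AX+XA^\top$ negative definite on $e_1^\perp$. Then (4) holds for $\varepsilon X$ and $\varepsilon\ell$ when $\varepsilon$ is small, locally uniformly in $\mu$. Compactness and Lemma 1 give $\Lambda(D,\varepsilon\ell)\le\lambda$.

### B. The controller

**Proposition 1.** There is $C_0$ such that, for large $\tau$, the inequality $\lambda_{N+1}>(\tau+C_0)\Lambda$ implies $N_{\rm s}(\tau)\le N$.

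*Proof.* Put $\tau_+=\tau+C_0$. For the constants $\tau_+\ell$, choose an admissible $c$ satisfying (7) at $\lambda_{N+1}$. Set

$$
y_i=w_iz_i,\qquad w_1=1,\qquad w_{i+1}=c_iw_i/q_{i+1,i}.
$$

By (6), $|w_i/w_j|\le C/\tau$ for $j>i$ and large $\tau$, with $C$ independent of $C_0$. Hence $g_i=w_i(f_i+(Q_1z)_i)+\delta y_i$ satisfies $\|g_i\|\le\tau\ell_i\|y_i\|+C\|y\|$. We can therefore fix $C_0$ so that

$$
\|\mathcal L^{-1}g\|\le\tau_+\|y\|.\tag{9}
$$

Let $y^n,g^n\in\mathbb R^m$ be the Fourier coefficients of $y$ and $g$. For $n\le N$, take $X_n,K_n$ from (5) at $\mu=\lambda_n$, and set $u_n=K_ny^n$. For all $n>N$, take $K_n=0$ and the single matrix $X_n=X$ of Lemma 1. Then

$$
\dot y^n=(A_c(\lambda_n)+BK_n-\delta I)y^n+g^n .
$$

Let $V_n=(y^n)^\top X_n^{-1}y^n$. By (5), with $\tau_+\mathcal L$ in place of $\mathcal L$, and Young's inequality,

$$
\dot V_n+2\delta V_n\le-|y^n|^2+\tau_+^{-2}|\mathcal L^{-1}g^n|^2 .
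$$

Multiply by $e^{2\delta t}$, integrate, sum over $n$ and use (9). This gives $\sum_nV_n(t)\le e^{-2\delta t}\sum_nV_n(0)$. Only finitely many distinct matrices $X_n$ occur, so $\sum_nV_n$ is equivalent to $\|z\|^2$. ∎

### C. The obstruction

For the converse we construct a bounded adjoint state that the actuators do not affect. It is assembled from two kinds of pieces. Write $S=S_{\mathbf 1}$, and fix a nonzero function $\phi=\sum_{n\le N+1}\phi_n\varphi_n$. Choose the signs of the $\varphi_n$ so that $\phi_n\ge0$.

- A *static pair* $(\psi,h)$ consists of $\psi\in\operatorname{span}\{\varphi_1,\dots,\varphi_{N+1}\}^m$ with $\psi_1\in\mathbb R\phi$, and $h=D\mathcal A\psi-S^\top\psi$. Its *budget* is the vector $\beta$ with $\beta_i=\ell_i^2\|\psi_i\|^2-\|h_i\|^2$.
- A *moving pair* $(\Psi,H)$ consists of real $m\times k$ matrices, $k\le m$, such that the first row of $\Psi$ vanishes and
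$$
A_{\mathbf 1}(\mu)^\top\Psi+H=\Psi\Omega,\qquad\Omega+\Omega^\top\succeq0\tag{10}
$$
for some $\Omega$ and some $\mu\in[0,\lambda_{N+1}]$. Its budget is $\beta_i=\ell_i^2|\Psi_i|^2-|H_i|^2$, where $\Psi_i,H_i$ are the rows.

**Lemma 2.** If $\lambda_{N+1}<\Lambda(D,\ell)$, there are one static pair and at most $m$ moving pairs whose budgets add up to a positive vector.

*Proof.* Finite sums of budgets form a convex cone. If it contains a positive vector, then by Carathéodory's theorem at most $m$ pairs are needed.

Several static pairs can be merged into one. Replace each Fourier coefficient of each $\psi_i$ by the Euclidean norm of the list of corresponding coefficients. This keeps $\psi_1\in\mathbb R\phi$ and adds up the values $\|\psi_i\|^2$. Since $d_i\lambda_n\ge0$, the reverse triangle inequality shows that the new $\|h_i\|^2$ is at most the sum of the old ones.

It remains to exclude that the cone misses $(0,\infty)^m$. In that case there is a nonzero $\nu\ge0$ with $\nu^\top\beta\le0$ for all budgets.

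*Step 1: $\nu>0$.* The moving pair $(e_{i+1},-e_i)$, with $\mu=0$ and $\Omega=0$, gives $\nu_i\ge\ell_{i+1}^2\nu_{i+1}$. Thus $\nu_1>0$. The static pair with $\psi_1=\phi$ and $\psi_{i+1}=d_i\mathcal A\psi_i$ has $h_i=0$ for $i<m$. It would give $\nu^\top\beta>0$ if $\nu_m=0$. So $\nu_m>0$, and hence $\nu>0$.

Put $\Gamma=\operatorname{diag}\{\sqrt{\nu_i}\}$ and $c_i=\sqrt{\nu_i/\nu_{i+1}}$, so that $\Gamma A_{\mathbf 1}(\mu)^\top\Gamma^{-1}=A_c(\mu)^\top$. Choose $\vartheta\in(0,1)$ with $\lambda_{N+1}<\Lambda(D,\vartheta\ell)$. For the constants $\vartheta\ell$, either (7) fails at $\lambda_{N+1}$, or it holds and $c$ is not admissible.

*Step 2: (7) fails.* By Lemma 1 it fails at every $\lambda_n$ with $n\le N+1$. So there are vectors $\xi^n$ with $|A_c(\lambda_n)^\top\xi^n|<|\mathcal L\xi^n|$. After a small perturbation and a rescaling, $\xi^n_1=1$. Then $\psi=\sum_n\phi_n\Gamma^{-1}\xi^n\varphi_n$ defines a static pair with

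$$
\nu^\top\beta=\sum_n\phi_n^2\big(|\mathcal L\xi^n|^2-|A_c(\lambda_n)^\top\xi^n|^2\big)>0,
$$

a contradiction.

*Step 3: (7) holds but $c$ is not admissible.* By Lemma 1, (4) has no solution $X\succ0$ at some $\mu<\lambda_{N+1}$. Write $A=A_c(\mu)$.

The map $X\mapsto R_\mu(X)$ is matrix convex. Hence the restrictions to $e_1^\perp$ of the matrices $R_\mu(X)+P$, with $X\succ0$ and $P\succeq0$, form a convex set. This set misses the negative definite cone. Separation gives a nonzero matrix $\Psi\Psi^\top$, where $\Psi$ has independent columns and zero first row, such that

$$
|X\Psi+A^\top\Psi|_F^2-|A^\top\Psi|_F^2+\vartheta^2|\mathcal L\Psi|_F^2\ge0\quad\text{for all }X\succ0.\tag{11}
$$

Let $H$ be the Frobenius projection of $-A^\top\Psi$ onto the closure of the convex cone $\{X\Psi:X\succ0\}$. Put $V=H+A^\top\Psi$. Then $V$ is orthogonal to $H$, so letting $X\Psi\to H$ in (11) gives $|H|_F\le\vartheta|\mathcal L\Psi|_F$.

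Moreover, $\operatorname{tr}(V^\top X\Psi)\ge0$ for all $X\succ0$, which means $\Sigma:=V\Psi^\top+\Psi V^\top\succeq0$. If $\Psi^\top\eta=0$, then $\eta^\top\Sigma\eta=0$. Hence $0=\Sigma\eta=\Psi V^\top\eta$, and so $V^\top\eta=0$. It follows that $V=\Psi\Omega$ for some $\Omega$, and $\Sigma\succeq0$ gives $\Omega+\Omega^\top\succeq0$.

Thus $(\Gamma^{-1}\Psi,\Gamma^{-1}H)$ is a moving pair with $\nu^\top\beta=|\mathcal L\Psi|_F^2-|H|_F^2>0$. This is again a contradiction. ∎

**Proposition 2.** There is $C_1$ with the following property for large $\tau$. If $\lambda_{N+1}<(\tau-C_1\sqrt\tau)\Lambda$, then for any $N$ shapes and any causal strategy there are $z^0$ and $f\in\mathcal F_\tau$ with $\inf_t\|z(t)\|>0$.

*Proof.* We use $f_i=F_i(t)z_i-(Q_1z)_i$ with linear operators $F_i(t)$. This belongs to $\mathcal F_\tau$ if the $F_i$ are piecewise continuous with norms at most $\tau\ell_i-|Q_1|$. After rescaling $z_2,\dots,z_m$, which leaves the $F_i$ unchanged, the system is

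$$
\dot z=-D\mathcal Az+Sz+\operatorname{diag}\{F_i(t)\}z+B\textstyle\sum_jb_ju_j .
$$

Choose $\phi\ne0$ in the span of $\varphi_1,\dots,\varphi_{N+1}$, orthogonal to all $b_j$. Apply Lemma 2 with the constants $\tau_-\ell$, where $\tau_-=\tau-C_1\sqrt\tau$. We obtain a static pair $(\psi^0,h^0)$ and at most $m$ moving pairs $(\Psi^a,H^a)$, with data $\mu_a,\Omega_a,k_a$.

Since $\mu_a\le\tau\Lambda$, (2) provides $3m^2+2m$ eigenvalues within $C\sqrt\tau$ of $\mu_a$, where $C$ does not depend on $C_1$. Inside the spans of the corresponding eigenfunctions, choose subspaces $\mathcal E_a$ of dimension $3m$. We choose them orthogonal to each other and to all $\psi_i^0,h_i^0$. Then

$$
\|(\mathcal A-\mu_a)v\|\le C\sqrt\tau\,\|v\|,\qquad v\in\mathcal E_a.\tag{12}
$$

Let $t_j=j\varepsilon$, and let $U^a(0)$ be a column of $k_a$ orthonormal elements of $\mathcal E_a$. By (10), $E_a=e^{-\varepsilon\Omega_a}$ is a contraction. Define recursively

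$$
\begin{aligned}
U^a(t)&=e^{-(t-t_j)\Omega_a}U^a(t_j),\qquad t_j\le t<t_{j+1},\\
U^a(t_{j+1})&=E_aU^a(t_j)+(I-E_aE_a^\top)^{1/2}\tilde U^a_j .
\end{aligned}
$$

Here $\tilde U_j^a$ is a column of $k_a$ orthonormal elements of $\mathcal E_a$, orthogonal to the entries of $U^a(t_j)$ and of $z(t_{j+1})$. It exists because $2k_a+m\le3m$. By induction, each $U^a(t_j)$ is orthonormal. Put

$$
\psi=\psi^0+\sum_a\Psi^aU^a,\qquad h=h^0+\sum_aH^aU^a,\qquad\hat h=h+D\sum_a(\mathcal A-\mu_a)\Psi^aU^a .
$$

At the times $t_j$, the numbers $\tau_-^2\ell_i^2\|\psi_i\|^2-\|h_i\|^2$ are the entries of the positive total budget. The norms $\|\psi_i(t)\|$ and $\|h_i(t)\|$ are continuous functions of $t-t_j$ that do not depend on $j$. So for small $\varepsilon$ we have $\|h_i\|<\tau_-\ell_i\|\psi_i\|$ at all times. By (12) and orthogonality, $\|\hat h_i-h_i\|\le C\sqrt\tau\|\psi_i\|$. Therefore the rank-one operators

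$$
F_i(t)v=\frac{\langle\hat h_i(t),v\rangle}{\|\psi_i(t)\|^2}\,\psi_i(t)
$$

have norms at most $\tau\ell_i-|Q_1|$, once $C_1$ is large.

Take $z^0=\psi(0)$. The recursion is well defined: by causality, $z(t_{j+1})$ depends only on the $F_i$ on $[0,t_{j+1})$.

Between the jumps, (10) gives $\dot\psi=D\mathcal A\psi-S^\top\psi-\hat h$. Since $F_i^*\psi_i=\hat h_i$ and $\psi_1\in\mathbb R\phi$,

$$
\frac{d}{dt}\langle\psi,z\rangle=\sum_j\langle\psi_1,b_j\rangle u_j=0 .
$$

Each jump of $\psi$ is orthogonal to the current state. Hence $\langle\psi(t),z(t)\rangle=\|z^0\|^2>0$ for all $t$. As $\|\psi(t)\|\le\|z^0\|$, we get $\|z(t)\|\ge\|z^0\|$ in the rescaled variables. ∎

The two propositions solve Problem 1 up to a bounded error.

**Theorem 1.** Under Assumptions 1 and 2, for every $\delta>0$ there is $C$ such that, for all large $\tau$,

$$
\frac L\pi\sqrt{\tau\Lambda(D,\ell)}-C\le N_{\rm c}(\tau)\le N_{\rm s}(\tau)\le\frac L\pi\sqrt{\tau\Lambda(D,\ell)}+C .
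$$

*Proof.* The propositions give $\lambda_{N_{\rm c}+1}\ge(\tau-C_1\sqrt\tau)\Lambda$ and $\lambda_{N_{\rm s}}\le(\tau+C_0)\Lambda$. Apply (2). ∎

**Remark 1.** The upper bound covers every subclass of $\mathcal F_\tau$, including pointwise autonomous nonlinearities. The lower bound concerns the whole class, and is not claimed for that subclass.

## IV. The price of underactuation

### A. Up to three equations

Write $r_i=\ell_i/d_i$. For $m=3$, also put

$$
\theta=\frac{d_3}{d_2},\qquad\kappa(\sigma)=\max\Big\{\frac1\sigma,\frac{1-\theta^2\sigma^2}{2\theta\sigma}\Big\}.
$$

**Theorem 2.** For $m=1$, $\Lambda=r_1$. For $m=2$, $\Lambda=\sqrt{r_1^2+r_2^2}$. For $m=3$, $\Lambda$ is the unique root $\lambda>\max\{r_1,r_3\}$ of

$$
\lambda^2(\lambda^2-r_1^2)(\lambda^2-r_3^2)=\min_{\sigma>0}\,(r_2^2\lambda^2+\theta^2r_1^2r_3^2\sigma^2)(\lambda^2+r_3^2\kappa(\sigma)^2).\tag{13}
$$

If $d_2/d_3\le2+r_2/r_1$, this equation reduces to

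$$
\lambda\sqrt{(\lambda^2-r_1^2)(\lambda^2-r_3^2)}=r_2\lambda^2+\theta r_1r_3^2.\tag{14}
$$

Otherwise $\Lambda$ is strictly larger than the root of (14).

In particular, if $d_2=d_3$ and all $r_i$ equal $r$, then $\Lambda/r=1.839\ldots$ is the real root of $\lambda^3=\lambda^2+\lambda+1$, the tribonacci constant.

*Proof.* The case $m=1$ is immediate. In view of (6), put $p_i=(c_i^2-\ell_{i+1}^2)^{1/2}>0$.

For $m=2$, every $p_1>0$ is admissible: take $X_{12}=-c_1$, with $X_{22}$ small and $X_{11}$ large. Condition (7) reads $\lambda^2d_1^2d_2^2(\lambda^2-r_1^2-r_2^2)>\ell_1^2p_1^2$. Let $p_1\to0$.

*Step 1: reduction for $m=3$.* Put $\alpha=\mu d_2$ and

$$
\hat A=\begin{pmatrix}-\alpha&0\\c_2&-\theta\alpha\end{pmatrix},\qquad
\Xi=\hat A\hat A^\top+\operatorname{diag}\{p_1^2,-\ell_3^2\}=\begin{pmatrix}\alpha^2+p_1^2&-\alpha c_2\\-\alpha c_2&\theta^2\alpha^2+p_2^2\end{pmatrix}.
$$

Let $Y$ be the lower right $2\times2$ block of $X$, and let $\xi=(0,\eta)$. Then

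$$
\xi^\top R_\mu(X)\xi=\big((X_{12}+c_1)\eta_1+X_{13}\eta_2\big)^2+|(Y+\hat A^\top)\eta|^2-\eta^\top\Xi\eta .
$$

The first term can be made zero, with $X_{11}$ large to keep $X\succ0$. So (4) is solvable if and only if

$$
Z^\top Z\prec\Xi,\qquad Z=Y+\hat A^\top,\tag{15}
$$

for some $Y\succ0$. We claim that $c$ is admissible if and only if

$$
p_1p_2>\ell_3^2\quad\text{and}\quad\theta^2p_1^2+2\theta p_1p_2>\ell_3^2.\tag{16}
$$

*Step 2: necessity of (16).* The second inequality follows from $\Xi\succ0$ and

$$
\det\Xi=(\theta\alpha^2-p_1p_2)^2+\alpha^2(\theta^2p_1^2+2\theta p_1p_2-\ell_3^2).\tag{17}
$$

For the first, take $\mu=0$, and write $v=-Y_{12}$ and $b=(c_2-v)/p_2$. The matrix $Z\operatorname{diag}\{1/p_1,1/p_2\}$ has norm less than one. Its first row and second column show that $Y_{11}^2/p_1^2$ and $Y_{22}^2/p_2^2$ are both less than $1-b^2$. Hence $v^2<Y_{11}Y_{22}<p_1p_2(1-b^2)$. By Cauchy–Schwarz,

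$$
c_2^2=(p_2b+v)^2\le(p_2^2+p_1p_2)\Big(b^2+\frac{v^2}{p_1p_2}\Big)<p_2^2+p_1p_2 .
$$

This says that $p_1p_2>\ell_3^2$.

*Step 3: sufficiency of (16).* By (17), $\Xi\succ0$ for all $\mu$. Let $\Delta=\sqrt{\det\Xi}$. Expanding (17) gives $\Delta^2\ge p_1^2p_2^2-\alpha^2\ell_3^2>\ell_3^2(\ell_3^2-\alpha^2)$, and therefore $\Delta>\ell_3^2-\alpha^2$. We may thus define $T>0$ and $Z$ by

$$
T^2=\operatorname{tr}\Xi+2\Delta-c_2^2,\qquad Z=\frac1{T^2+c_2^2}\begin{pmatrix}T&c_2\\-c_2&T\end{pmatrix}(\Xi+\Delta I).
$$

By Cayley–Hamilton, $Z^\top Z=\Xi$. Also $\operatorname{tr}Z=T$ and $Z_{12}-Z_{21}=c_2$. So $Y=Z-\hat A^\top$ is symmetric and continuous in $\mu$. It has trace $k=T+\alpha+\theta\alpha>0$, and

$$
\hat AY+Y\hat A^\top+Y^2=\operatorname{diag}\{p_1^2,-\ell_3^2\}.\tag{18}
$$

At $\mu=0$, direct calculation gives $\det Y=p_1(p_1p_2-\ell_3^2)/(p_1+p_2)>0$. As $\mu\to\infty$, we have $Y/\mu\to2\operatorname{diag}\{d_2,d_3\}$.

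Suppose that $\det Y=0$ at some $\mu$. Testing (18) on a null vector of $Y$ shows that $Y=y\zeta\zeta^\top$ with $y>0$ and $\zeta=(p_1,\mp\ell_3)$. The diagonal entries of (18) become

$$
y(k-2\alpha)=1,\qquad y\big[\ell_3^2(k-2\theta\alpha)\mp2c_2p_1\ell_3\big]=-\ell_3^2 .
$$

They give $\ell_3T=\pm c_2p_1$, so $T=c_2p_1/\ell_3$. Since $k=y(p_1^2+\ell_3^2)$, they also give $k(k-2\alpha)=p_1^2+\ell_3^2$. This is

$$
(\theta^2-1)\alpha^2+\frac{2\theta c_2p_1}{\ell_3}\,\alpha+\frac{p_1^2p_2^2-\ell_3^4}{\ell_3^2}=0 .
$$

By Descartes' rule of signs, there is at most one root $\alpha\ge0$. So $\det Y$ has at most one zero and is positive at both ends of $[0,\infty)$. Hence $Y\succeq0$ for all $\mu$.

To obtain strict inequalities, run this construction with the same $c_2$, a slightly smaller $p_1$ and a slightly larger $\ell_3$. Then add a small positive multiple of $I$ to $Y$. This proves (15), and with it the claim.

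*Step 4: optimization.* Put $p_1=\ell_3\sigma$ and $p_2=\ell_3\kappa$. Then (16) says $\kappa>\kappa(\sigma)$. The matrix $A_c(\lambda)A_c(\lambda)^\top-\mathcal L^2$ is tridiagonal, with

- diagonal entries $\lambda^2d_1^2-\ell_1^2$, $\lambda^2d_2^2+p_1^2$ and $\lambda^2d_3^2+p_2^2$;
- subdiagonal entries $-\lambda d_1c_1$ and $-\lambda d_2c_2$.

Eliminating its first and third variables shows that (7) is equivalent to $\lambda>r_1$ and

$$
\lambda^2(\lambda^2-r_1^2)(\lambda^2-r_3^2)>(r_2^2\lambda^2+\theta^2r_1^2r_3^2\sigma^2)(\lambda^2+r_3^2\kappa^2).
$$

Minimizing the right side gives (13). The minimum is attained, because the expression tends to infinity as $\sigma\to0$ or $\sigma\to\infty$. After division by $\lambda^6$, the left side of (13) increases from $0$ to $1$ and the right side decreases to $0$. So the root is unique.

By Cauchy–Schwarz and $\sigma\kappa(\sigma)\ge1$, the right side of (13) is at least $(r_2\lambda^2+\theta r_1r_3^2)^2$. Equality holds exactly when $\kappa(\sigma)=1/\sigma$ at $\sigma^2=r_2/(\theta r_1)$. This is the condition $\theta(2+r_2/r_1)\ge1$. ∎

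### B. Long cascades

Let $\Lambda_m=\Lambda(I_m,\mathbf 1)$. From now on $C$ denotes absolute constants.

**Theorem 3.** For all $m\ge1$,

$$
C^{-1}m^{-1}e^{\frac\pi2\sqrt m}\le\Lambda_m\le Cm^3e^{\frac\pi2\sqrt m}.\tag{19}
$$

For general data, $\Lambda(D,\ell)\ge(\min_i\ell_i/\max_id_i)\Lambda_m$. Equality holds if the $d_i$ are all equal and the $\ell_i$ are all equal. In that case

$$
\lim_{\tau\to\infty}\frac{N_{\rm c}(\tau)}{(L/\pi)\sqrt{\tau\ell_1/d_1}}=\sqrt{\Lambda_m}=\exp\Big(\frac\pi4\sqrt m+O(\log m)\Big),
$$

and the same holds for $N_{\rm s}$.

*Proof.* For $D=I$ we have $R_\mu(X)=R_0(X)-2\mu X$, so admissibility need only be checked at $\mu=0$, where $D$ plays no role. Suppose $c$ is admissible for $(D,\ell)$ and satisfies (7) at $\lambda$. Then it is admissible for $(I,(\min_i\ell_i)\mathbf 1)$. The diagonal matrix of Lemma 1 gives (7) for these data at $\lambda\max_id_i$. This proves the comparison. The equality case follows by scaling, and the limit follows from Theorem 1 and (19).

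Now let $D=\mathcal L=I$. By (5) and the bounded real lemma [18], $c$ is admissible if and only if there is $K$ such that $S_c+BK$ is Hurwitz and

$$
\sup_{\omega\in\mathbb R}|G(\mathrm i\omega)|<1,\qquad G(s)=(sI-S_c-BK)^{-1}.\tag{20}
$$

*Lower bound.* Suppose that (20) and (7) hold. Define $v(s)\in\mathbb C^m$ by $v_i(s)=s^{m-i}/(c_i\cdots c_{m-1})$. Then $(sI-S_c-BK)v(s)=\chi(s)e_1$ for a polynomial $\chi$. Its zeros are eigenvalues of $S_c+BK$, so it is Hurwitz.

For $\rho>0$, apply the identity $G(\mathrm i\omega)=[I+(\rho-\mathrm i\omega)G(\mathrm i\omega)]G(\rho)$ to $e_1$. We get

$$
\frac{|v(\mathrm i\omega)|}{|\chi(\mathrm i\omega)|}\le(1+\rho+|\omega|)\frac{|v(\rho)|}{|\chi(\rho)|}.
$$

Take logarithms and integrate against the Poisson kernel $\rho/(\pi(\rho^2+\omega^2))$. The terms with $\chi$ cancel because $\chi$ is Hurwitz.

Put $\rho=e^x$, $|\omega|=e^{x+y}$ and $W(x)=\log|v(e^x)|$, and note that $|v(\mathrm i\omega)|=|v(|\omega|)|$. With $P(y)=1/(\pi\cosh y)$, we obtain

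$$
\int_0^\infty[W(x+y)+W(x-y)-2W(x)]P(y)\,dy\le\int_{\mathbb R}\log(1+e^x+e^{x+y})P(y)\,dy.\tag{21}
$$

The function $W$ is convex and nondecreasing, and it is $O(e^{2x})$ as $x\to-\infty$. Integrate (21) over $x\le x_1$, where $x_1\ge0$. The bracket integrates to

$$
\int_0^y[W(x_1+t)-W(x_1-t)]\,dt\ge y^2W'(x_1-y).
$$

On the right side use $\int_{-\infty}^a\log(1+e^x)\,dx\le a^2/2+\pi^2/6$ for $a\ge0$. This gives

$$
\int_0^\infty y^2W'(x_1-y)P(y)\,dy\le\tfrac12(x_1+C)^2.\tag{22}
$$

By (7), $|(\lambda I-S_c)^{-1}|<1$. The first column gives $\lambda>1$ and $c_1\cdots c_{i-1}<\lambda^i$ for all $i$. Hence $|v(2\lambda)|\le2\lambda\,v_1(2\lambda)$.

Put $x_0=\log2\lambda$. The convex function $W(x)-\log v_1(e^x)$ is nonnegative, and is at most $x_0$ at $x=x_0$. Its slope on $[x_0+1,\infty)$ is therefore at least $-x_0$. So $W'\ge m-1-x_0$ there.

We may assume $x_0\le\frac\pi2\sqrt m$, since otherwise the bound holds already. Take $x_1=x_0+1+\log m$ in (22). We have

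$$
\int_0^{\log m}y^2P(y)\,dy=\frac{\pi^2}8-O\Big(\frac{1+\log^2m}m\Big),
$$

so $\frac12(x_1+C)^2\ge\frac{\pi^2}8m-C\sqrt m$. Thus $x_1\ge\frac\pi2\sqrt m-C$, which is the lower bound in (19).

*Upper bound.* Let $s_j=e^{\frac\pi2\sqrt j}$ and

$$
\chi(s)=\prod_{j=1}^m\Big(1+\frac s{s_j}\Big)=\sum_{n=0}^m\chi_ns^n,\qquad a_n=\frac{\chi_{n-1}}{\chi_n}.
$$

By Newton's inequalities, $(\chi_n)$ is log-concave. Hence $a_1\le\dots\le a_m=\sum_js_j\le ms_m$. Choose $c_{m-k}=a_k$ for $1\le k<m$, and $K=-a_m\mathbf 1^\top$.

Number the coordinates backwards as $y_0,\dots,y_{m-1}$, and put $y_m=-\sum_{j<m}y_j$. The closed-loop matrix acts as $y\mapsto(a_{j+1}y_{j+1})_{j=0}^{m-1}$. Let $t_n=\chi_ns^n$, so that $st_j=a_{j+1}t_{j+1}$. Each root $s=-s_j$ of $\chi$ is an eigenvalue, with eigenvector $(t_0,\dots,t_{m-1})$. So the matrix is Hurwitz. Solving $sy_j-a_{j+1}y_{j+1}=\delta_{jk}$ gives

$$
G_{jk}(s)=\frac{t_j}{s\,t_k\,\chi(s)}\times\begin{cases}\ \ \sum_{n>k}t_n,&j\le k,\\[2pt]-\sum_{n\le k}t_n,&j>k.\end{cases}
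$$

Let $s=\mathrm i\omega$ and $\rho=|\omega|>0$. For $j\le k<n$, log-concavity gives $|t_jt_n/t_k|\le|t_{j+n-k}|\le\chi(\rho)-1$. Therefore

$$
|G(\mathrm i\omega)|\le m^2\,\frac{\chi(\rho)-1}{\rho\,|\chi(\mathrm i\rho)|}.\tag{23}
$$

We show that this fraction is bounded by an absolute constant. For $\rho\le1$ it is at most $\chi(1)\le\exp\sum_js_j^{-1}\le C$.

For $\rho=e^x\ge1$, put $g(y)=\log(1+e^y)-\frac12\log(1+e^{2y})$. This function is positive and even, decreases exponentially in $|y|$, and has integral $\pi^2/8$. Comparing a unimodal sum with its integral,

$$
\log\frac{\chi(\rho)}{|\chi(\mathrm i\rho)|}=\sum_{j=1}^mg\Big(x-\frac\pi2\sqrt j\Big)\le g(0)+\frac8{\pi^2}\int_0^\infty g(x-y)\,y\,dy\le x+C .
$$

So the fraction in (23) is bounded here too, and $\sup_\omega|G(\mathrm i\omega)|<\gamma:=Cm^2$.

Replacing $(c,K)$ by $(\gamma c,\gamma K)$ replaces $G(s)$ by $\gamma^{-1}G(s/\gamma)$. Hence $\gamma c$ is admissible. Since $|S_{\gamma c}|\le\gamma a_m$, condition (7) holds at $\lambda=2+\gamma a_m\le Cm^3s_m$. ∎

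**Remark 2.** The usual high-gain scaling by powers of one parameter, used in [1], corresponds to $c_1=\dots=c_{m-1}=\gamma$. For this choice, $W(x)\ge(m-1)\max\{x-\log\gamma,0\}$ and $W(\log\gamma)=\frac12\log m$. Since $\int_0^\infty yP(y)\,dy=0.583\ldots$, inequality (21) at $x=\log\gamma$ gives $\log\gamma\ge0.58m-C$. Condition (7) requires $\lambda^m>\gamma^{m-1}$. With this scaling, the design of Proposition 1 therefore needs exponentially many actuators in $m$. Unequal $c_i$ are what reduce the exponent to $\sqrt m$.

**Remark 3.** If every equation may carry actuators, then $\frac L\pi\sum_i\sqrt{\tau r_i}+O(1)$ suffice in total. Indeed, in the variables $y_i=\tau^{(i-1)/2}z_i$ all couplings between different equations are $O(\sqrt\tau)$. In equation $i$, damp the modes with $d_i\lambda_n\le\tau\ell_i+O(\sqrt\tau)$, and use $\|y\|^2$ as a Lyapunov functional. The superpolynomial growth in Theorem 3 is thus caused by underactuation.

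## V. Numerical example

Take the linear part of the example in [1]: $L=1$, Dirichlet conditions, $D=\operatorname{diag}\{2,2.5,3\}$, $q_{2,1}=q_{3,2}=1$ and $Q_1=0$. Let all three nonlinearities have Lipschitz constant $\tau$, so that $\ell=\mathbf 1$. Since $d_2/d_3<2$, equation (14) applies:

$$
\lambda\sqrt{(\lambda^2-\tfrac14)(\lambda^2-\tfrac19)}=\tfrac25\lambda^2+\tfrac1{15}.
$$

Its root is $\Lambda\approx0.761$. The infimum in (8) is approached as $(c_1^2,c_2^2)\to(\frac53,\frac52)$.

Both $N_{\rm s}$ and $N_{\rm c}$ are therefore asymptotic to about $0.278\sqrt\tau$. The most demanding of the three equations, taken alone and actuated directly, needs about $0.225\sqrt\tau$ actuators.

## VI. Conclusion

For unknown triangular nonlinearities with large $L^2$ Lipschitz constants, possibly nonlocal and time-varying, the least number of actuators of a cascade has been determined up to a bounded error. Static modal feedback attains it. The leading constant is explicit for up to three equations, and grows root-exponentially with the number of equations when their diffusion coefficients and Lipschitz constants agree. Two questions remain open: the corresponding count for pointwise or autonomous nonlinearities, and the sharp growth in $m$ for unequal diffusion coefficients.
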